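# Quasi-Polynomial Motion Planning on Groups with Few Localizing Sensing Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*— A robot that senses rarely must plan long stretches of dead reckoning, and the known guarantees for this task cost time exponential in the horizon. We give a quasi-polynomial approximation scheme under two main assumptions. First, the pose lies in a finite group or a group of rigid motions, and the body-frame motion noise depends on neither the pose nor the map. The noise may be non-Gaussian and control-dependent. Second, the robot senses at most $k$ times, each time learning its pose and a noisy reading of an uncertain map. We also require a sampler for the map posterior and, for rigid motions, Lipschitz rewards and readings. With the total reward normalized to $[0,1]$, our planner has additive error $\varepsilon$. The logarithm of its running time is polynomial in $k$, $1/\varepsilon$, the pose dimension, and the logarithms of the horizon and resolution. Bounded pose errors add a proportional loss. Polynomial time is impossible under the Exponential Time Hypothesis, even without sensing, and one ambiguous position reading makes approximation NP-hard.**

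## I. Introduction

When sensing is expensive, a robot spends most of its mission moving blind. Kurniawati, Bandyopadhyay, and Patrikalakis [15] designed a planner for this situation, using the framework of Partially Observable Markov Decision Processes (POMDPs). They singled out two properties: motion uncertainty does not vary from place to place, and good policies sense only a few times. Their convergence bound, however, asks for a dense set of beliefs, whose size is doubly exponential in the dimension of the state. It does not show that either property lowers the worst-case cost of planning. We ask whether they do.

The obstacle is the blind stretch between two sensing actions. If the noise is additive and identical for all controls, the belief is determined by the elapsed time and the commanded displacement, and dynamic programming suffices. This fails once the heading is uncertain or the slip depends on the command. Three difficulties then arise. There are exponentially many control sequences. The beliefs they produce can be essentially arbitrary distributions. And rounding the belief at each of $H$ steps normally calls for precision $\varepsilon/H$.

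We present *Square-Root Search (SRS)*, which overcomes these difficulties on every finite group and on the rigid motions of $\mathbb R^n$. Suppose the body-frame noise is independent of pose and map, and each of at most $k$ sensing actions reveals the pose along with a noisy reading of the map. Under the normalization, Lipschitz, and sampling assumptions of Section III, SRS is optimal to within an additive $\varepsilon$ and uses

$$\exp\big(\mathrm{poly}(k,\ D,\ \log(S\Lambda),\ 1/\varepsilon)\big)$$

operations. Here $D$ is $n$ or the logarithm of the group's order, $S\ge H$ is the size of the motion model, and $\Lambda$ is a Lipschitz constant. The map's dimension enters only through the cost of a call to the model. We know of no earlier guarantee for this class that is subexponential in $H$, even for $k=0$ and a known map.

We also show that quasi-polynomial time is needed under the Exponential Time Hypothesis (ETH), and that rare sensing is not enough if it leaves the pose ambiguous. The exponents are large, so this is a complexity result rather than a practical planner.

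## II. Related Work and Background

### A. Planning under uncertainty

Approximate planning in general POMDPs is NP-hard even without observations [5]. Sparse sampling [14] is exponential in the horizon, and point-based bounds [13] scale with a covering number of the belief space. Belief roadmaps [18] are efficient for Gaussian beliefs. Finite approximations for joint localization and mapping are analyzed in [10].

Quasi-polynomial planning is known for observable [9] and decodable [8] POMDPs. Both conditions rely on a continuing stream of informative observations, which a blind robot lacks.

Our motion model extends the translation-invariant model of [15] to non-commutative groups. As in [15], obstacles affect the reward and do not block motion. Our sensing model is more restrictive, since the sensor in [15] need not localize the robot.

### B. Sums of independent random variables

On a commutative group, blind planning optimizes over sums of independent random variables. Approximation schemes are known for scalar sums with Lipschitz utilities [16], and small covers are known when the summands share a fixed finite support [7]. These methods use commutativity and limit theorems. We instead combine sparsification with the enumeration of small samples used for games in [1, 17].

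### C. Sparsification

Our metric on control sequences is a path-length version of singular-value approximation, which Ahmadinejad et al. [2] introduced and proved stable under products. It is also the classical invariant metric of the matrix ball [11].

Hsieh et al. [12] showed that Cayley graphs of all finite groups have spectral sparsifiers with polylogarithmically many generators. We need the stronger singular-value notion, for directed walks. Our proof adapts their pigeonhole argument, and uses short group relations much as [6] uses short cycles. Charging errors to a telescoping potential follows the analysis of regular branching programs [4].

## III. POMDP Formulation

A state consists of a pose $x$ in a group $G$ and a static map $e$. The initial pose and the map are independent, and both may be random. We consider two cases.

- In the *finite case*, $G$ is any finite group and $D=\log|G|$.
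- In the *rigid case*, $G$ is the group of isometries of $\mathbb R^n$ and $D=n$. Poses are homogeneous matrices, compared in operator norm. This covers translations, $SE(2)$, and $SE(3)$.

**Definition 1** *Motion is* invariant *if, at each step $t=1,\dots,H$, the robot picks a control $a$ from a finite set $U_t$ and moves to $x_t=x_{t-1}g_t$, where $g_t$ is a fresh sample from a law $\mu_{t,a}$ on $G$. These laws are tables with $S$ entries in total. In the rigid case, each $g_t$ translates by at most $1$.*

Step $t$ earns the unobserved reward $\gamma_t r_t(x_{t-1},e,a)$, where $r_t\in[0,1]$, $\gamma_t\ge0$, and $\sum_t\gamma_t\le1$. This includes normalized discounted, average, and terminal rewards.

**Definition 2** *Sensing is* localizing with budget $k$ *if the robot gets information only from sensing actions, of which it takes at most $k$. A sensing action before step $t$ costs $c_t\in[0,1]$ and leaves the pose unchanged. It returns the pose $x$ and a fresh reading $o\sim Z(\cdot\mid x,e)$.*

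In the rigid case, $r_t$ and $Z$ must be $\Lambda$-Lipschitz in $x$, with $Z$ measured in total variation and $\Lambda\ge1$. In the finite case they are arbitrary, and we set $\Lambda=1$.

In the rigid case we also consider sensors with *pose error $\xi$*. Such a sensor returns, in place of $x$, a pose $\hat x$ generated from $x$ and independent noise. It satisfies $\|\hat xy-xy\|\le\xi$ for every displacement $y$ that the robot can still accumulate, including the identity. For translations this means $|\hat x-x|\le\xi$.

We count real arithmetic operations and model calls. A call performs a group operation, evaluates a reward, or draws a sample of $x_0$, of a reading, or of the map given at most $k$ pose–reading pairs. If features are independent and are read independently, the map posterior can be sampled one feature at a time. Below, *quasi-polynomial* means at most $\exp(\mathrm{poly}(D,\log(S\Lambda),1/\varepsilon))$, where $0<\varepsilon<1$.

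## IV. Overview of SRS

The core of SRS solves the *blind problem*. Here $G$ is a finite group or the orthogonal group $O(n)$. We are given $f:G\to[-1,1]$, which is $\Lambda$-Lipschitz if $G=O(n)$, and we choose controls to maximize $\mathbb E f(g_1\cdots g_H)$. The full problem reduces to this one.

A *plan* is a control sequence on an interval of steps. We use the same symbol for a plan and for the law of its total displacement, and write convolution as juxtaposition. Densities, inner products, and the norm $\|\cdot\|$ of functions refer to $L^2(G)$ with Haar probability measure. Let

$$T_\nu\alpha(x)=\int\alpha(xg)\,\nu(dg),\qquad\text{so that}\qquad\langle u\nu,\alpha\rangle=\langle u,T_\nu\alpha\rangle .$$

SRS propagates the square root $u=\sqrt b$ of a belief $b$. Write

$$b\nu=(u\nu)^2+\Gamma_\nu(u),\qquad \Gamma_\nu(u)=(u^2)\nu-(u\nu)^2 .\tag{1}$$

The remainder $\Gamma_\nu(u)$ is a pointwise variance, so it is nonnegative. Its mass and its reward are

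$$\mathcal E_\nu(u)=\|u\|^2-\|u\nu\|^2,\qquad R_\nu(u,\alpha)=\langle\Gamma_\nu(u),\alpha\rangle .$$

Expanding (1) for a concatenation $\lambda\rho$ gives

$$R_{\lambda\rho}(u,\alpha)=R_\lambda(u,T_\rho\alpha)+R_\rho(u\lambda,\alpha),\qquad \mathcal E_{\lambda\rho}(u)=\mathcal E_\lambda(u)+\mathcal E_\rho(u\lambda).\tag{2}$$

The first term of (1) is controlled by the linear action of $\nu$, and we show that these actions have a small net. The second term is optimized by divide and conquer, using (2). The error on a subinterval is essentially proportional to its share of $\mathcal E$, so errors accumulate over $\log H$ levels rather than $H$ steps.

This works on stretches that produce at most a small amount $\delta$ of entropy, with a loss of order $\delta^2\log H$. Invariant motion never decreases entropy, so there are only about $1/\delta$ such stretches, up to a factor polynomial in $D$ and $\log(\Lambda/\varepsilon)$. Algorithm 1 enumerates their endpoints, together with a small sample representing the motion that follows each stretch. Section V defines the parameters and the routines Net and Thin.

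**Algorithm 1** Square-Root Search

```
1: Π = {empty plan}.
2: repeat ⌈3h/δ⌉ + 1 times
3:    for each π in Π at the start of this round, covering steps 1..t, t < H
4:       for each t' in [t, H] and each (y_1, ..., y_s) in 𝒩^s
5:          α(x) = (f(x y_1) + ... + f(x y_s)) / s.
6:          for each ν in Search((t, t'], sqrt(qπ), α)
7:             if t' = H, add πν to Π.
8:             else add πνa to Π for every a in U_{t'+1}.
9: Return the complete plan π in Π that maximizes <qπq, f>.
```

**Algorithm 2** Search$(I,u,\alpha)$

```
1: if I is empty, return {empty plan}.
2: if I = {t}, let C = U_t.
3: else
4:    Split I into consecutive halves I_1 and I_2.
5:    C_1 = union of Search(I_1, u, T_ρ α) over ρ in Net(I_2).
6:    C_2 = union of Search(I_2, uλ, α) over λ in Net(I_1).
7:    C = {ν_1 ν_2 : ν_1 in C_1, ν_2 in C_2}.
8: Sort C by decreasing R_ν(u, α) and return Thin(C).
```

## V. Square-Root Search (SRS)

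Proofs are deferred to the Appendix. Constants in $O(\cdot)$ are absolute.

### A. Smoothing

We first pass to a finite-dimensional space of functions.

**Lemma 1** *There is a density $q\le e^h$, with $1\le h\le\mathrm{poly}(D,\log(\Lambda/\varepsilon))$, such that $|\langle q\nu q,f\rangle-\int f\,d\nu|\le\varepsilon/4$ for every law $\nu$. For each $\kappa\in(0,1)$ there is a subspace $\mathcal P\subseteq L^2(G)$, invariant under left and right translation and inversion, such that:*

1. *For every $\nu$, both $\sqrt{q\nu}$ and $\sqrt{\nu q}$ are within $\kappa$ of $\mathcal P$.*
2. *For $\omega\in(0,1)$, both $\dim\mathcal P$ and the $\omega$-covering number, in operator norm, of the right translations on $\mathcal P$ are at most $\exp(\mathrm{poly}(D,\log\frac{\Lambda}{\varepsilon\kappa\omega}))$.*

For a large absolute constant $C_0$, set

$$L=\lceil\log_2H\rceil+1,\quad \delta=\frac{\varepsilon}{C_0Lh},\quad \zeta=\delta^2,\quad \eta=\frac{\zeta}{2L},\quad \kappa=\frac{\zeta^2}{H}.$$

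Let $\mathcal N$ be $G$ if $G$ is finite, and a $\zeta/(4\Lambda)$-net of $G$ otherwise. Let $s=\lceil C_0\zeta^{-2}\log(2|\mathcal N|)\rceil$.

Call a function $u$ *admissible* if $\|u\|\le1$ and $u$ is within $\kappa$ of $\mathcal P$. Convolution preserves admissibility.

### B. A metric on plans

For a real square matrix $A$ with $\|A\|<1$, define

$$|\Delta|_A=\big\|(I-AA^\top)^{-1/2}\,\Delta\,(I-A^\top A)^{-1/2}\big\| .$$

Let $d(A,B)$ be the infimum of $\int|\dot A|_{A}\,dt$ over paths from $A$ to $B$ in the open unit ball.

**Lemma 2** *The metric $d$ has the following properties, where $Q_A(v)=|v|^2-|Av|^2$.*

1. $d(AB,A'B')\le\max\{d(A,A'),d(B,B')\}$.
2. *If $d(A,B)\le\frac14$, then $|B-A|_A\le2d(A,B)$ and $Q_B\le2Q_A$.*
3. *If $|B-A|_A\le\frac14$, then $d(A,B)\le2|B-A|_A$.*

By property 1, errors do not add up when plans are concatenated. Although the metric is very fine near the boundary of the ball, averages of group elements have small nets in it.

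**Theorem 1** *Let $\theta\in[\frac12,1)$, $\eta\in(0,\frac14]$, $\omega=\eta(1-\theta)/8$, and $N\ge1/\omega$. Let $\mathcal G$ be a group of orthogonal matrices with at most $N$ rows, which can be split into at most $N$ cells of operator-norm diameter at most $\omega$. Then $\theta\cdot\mathrm{conv}(\mathcal G)$ is covered by $\exp(O(\eta^{-2}\log^{17}N))$ balls of $d$-radius $\eta$.*

For a plan $\nu$ on a nonempty interval $I$, let $A(\nu)$ be the operator $v\mapsto(1-\kappa/H)^{|I|}\,v\nu$ on $\mathcal P$. For plans on the same interval, put $d(\nu,\nu')=d(A(\nu),A(\nu'))$.

Thin scans a list of plans in order. It discards $\nu$ if an already retained $\nu'$ has $|A(\nu)-A(\nu')|_{A(\nu')}\le\eta$. By Lemma 2, every discarded plan is within $2\eta$ of an earlier retained plan, and retained plans are more than $\eta/2$ apart. Theorem 1, at radius $\eta/4$, bounds the output size by a quasi-polynomial number $M$.

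### C. Searching a stretch

Define $\mathrm{Net}(\{t\})=\mathrm{Thin}(U_t)$. For a longer interval, $\mathrm{Net}(I)$ is obtained by thinning all concatenations of the nets of its two halves. The *level* of $I$ is $j=\lceil\log_2|I|\rceil+1\le L$. By induction and Lemma 2, every plan on $I$ is within $2\eta j\le\zeta$ of a member of $\mathrm{Net}(I)$.

**Theorem 2** *Let $\nu$ be a plan on a nonempty interval $I$, let $u$ be admissible, and let $|\alpha|\le1$. Assume:*

$(*)$ *For every final subinterval $J$ of $I$, any two plans $\sigma,\sigma'$ on $J$ within $\zeta$ of $\nu|_J$ satisfy $\|T_\sigma\alpha-T_{\sigma'}\alpha\|_\infty\le\tau$.*

*Then* Search$(I,u,\alpha)$ *contains a plan $\nu'$ with $d(\nu,\nu')\le\zeta$ and*

$$R_{\nu'}(u,\alpha)\ge R_\nu(u,\alpha)-O\big(L(\tau+\zeta)\big)\big(\mathcal E_\nu(u)+\kappa|I|\big).$$

## VI. Approximation bound

**Theorem 3** *For the blind problem on any finite group, or on $O(n)$ with $\Lambda$-Lipschitz $f$, Algorithm 1 deterministically finds a plan within $\varepsilon$ of optimal in quasi-polynomial time.*

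To handle sensing, SRS estimates the value of each possible next sensing action by sparse sampling [14], and treats the motion leading to it as a blind problem. It executes the best such stretch, senses, and plans again.

**Theorem 4** *Consider a POMDP satisfying the assumptions of Section III, with invariant motion and localizing sensing with budget $k$. The randomized online policy of SRS has expected total reward at least $V^*-\varepsilon$, where $V^*$ is the optimum over all history-dependent policies with that budget. A complete execution uses*

$$\exp\big(\mathrm{poly}(k,D,\log(S\Lambda),1/\varepsilon)\big)$$

*operations and model calls. In the rigid case, if the sensor has pose error $\xi$, the additional loss is at most $9k^3\Lambda\xi$.*

## VII. Lower bounds

**Theorem 5** *There is a constant $\varepsilon>0$ for which the following hold, even with a known map and a known start.*

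1. *Under ETH, approximating the optimal value within $\varepsilon$ requires time $N^{(\log N)^{1-o(1)}}$, where $N=|G|+S$. This holds for $k=0$ on a product of two cyclic groups.*
2. *Suppose the sensor returns only the pose plus an independent uniform error in $\{0,1\}$. Then approximating the optimal value within $\varepsilon$ is NP-hard for $k=1$ on a cyclic group.*

Thus, under ETH, Theorem 4 can neither be made polynomial nor be extended to arbitrary sensors.

## VIII. Conclusion

Invariant motion noise and a small number of localizing sensing actions reduce the cost of approximate planning to quasi-polynomial in the horizon. Neither Gaussian noise nor commutativity is needed.

The guarantee is additive, relative to the full range of the total reward, so it does not certify very small collision probabilities. It also excludes obstacles that block motion. Our hard instances for ambiguous sensors use rare, long jumps. Whether such sensors can be handled under diffusive noise remains open.

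## Appendix

### A. Proofs of Lemma 1 and Lemma 2

*Proof of Lemma 1.* For finite $G$, let $q$ be the density of the point mass at the identity, and let $\mathcal P=L^2(G)$.

For $O(n)$, write $|y|=\|y-I\|$. For $r\le1$ the group has an $r$-net of size at most $(3/r)^{n^2}$, so a ball of radius $r$ has measure at least $(r/3)^{n^2}$. Also, a density $p_0=e^{-\phi}/z$ satisfies $\mathbb E\phi\le\log(1/z)$, because $\int p_0\log p_0\ge0$.

Take $q\propto e^{-\beta|y|}$ with $\beta\ge1$. Its normalizer is at least $e^{-h}$, where $h=1+n^2\log(3\beta)$. Hence $q\le e^h$ and $\mathbb E_q|y|\le h/\beta$. Smoothing on both sides changes the objective by at most $2\Lambda h/\beta$. This is at most $\varepsilon/4$ for some $\beta=\mathrm{poly}(n\Lambda/\varepsilon)$.

Let $\mathcal P$ consist of the polynomials of degree at most $p$ in the matrix entries. Consider the density

$$K(y)\propto\Big(\frac{n+\operatorname{tr}y}{2n}\Big)^p=\Big(1-\frac{\|y-I\|_F^2}{4n}\Big)^p .$$

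The right side is at most $e^{-p|y|^2/4n}$, and is at least $3/4$ when $|y|\le p^{-1/2}$. Thus

$$\mathbb E_K|y|^2\le\frac{4n}{p}\big(1+n^2\log(3\sqrt p)\big).$$

If $u$ is $\sqrt{q\nu}$ or $\sqrt{\nu q}$, then $\log u$ is $\beta/2$-Lipschitz. So $\|u-uK\|\le\beta\,\mathbb E_K|y|\le\kappa$ for some $p=\mathrm{poly}(n\beta/\kappa)$. Since $uK\in\mathcal P$, property 1 follows.

We have $\dim\mathcal P\le(p+1)^{n^2}$. Right translation on $\mathcal P$ is a direct sum of subrepresentations of the tensor powers $g^{\otimes i}$, $i\le p$. It is therefore $p$-Lipschitz in $g$, which gives property 2. □

*Proof of Lemma 2.* The number $|\Delta|_A$ is the least $c$ such that $|y^\top\Delta v|\le c\sqrt{Q_{A^\top}(y)Q_A(v)}$ for all $y,v$. Moreover,

$$Q_{AB}(v)=Q_A(Bv)+Q_B(v),\qquad Q_{(AB)^\top}(y)=Q_{A^\top}(y)+Q_{B^\top}(A^\top y).$$

Cauchy–Schwarz now gives $|\dot AB+A\dot B|_{AB}\le\max\{|\dot A|_A,|\dot B|_B\}$. Multiplying two constant-speed paths proves property 1.

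With $W=A^\top A$, we have $Q_{A^\top}(Av)=v^\top W(I-W)v\le Q_A(v)$. Along any path, therefore,

$$\Big|\frac{d}{dt}Q_A(v)\Big|=2\,|(Av)^\top\dot Av|\le2|\dot A|_A\,Q_A(v).$$

The same holds for transposes. So over arc length $\ell$, both quadratic forms and the norm $|\cdot|_A$ change by a factor of at most $e^{2\ell}$.

Integrating along nearly shortest paths gives $|B-A|_A\le(e^{2d(A,B)}-1)/2$, and property 2 follows. Along the straight segment, $\dot\ell\le e^{2\ell}|B-A|_A$. Hence $1-e^{-2d(A,B)}\le2|B-A|_A$, which gives property 3. □

### B. Proof of Theorem 1

Let $m=\lfloor\log_2N\rfloor+1$ and $K=7m^2$. We show that every point of $\theta\cdot\mathrm{conv}(\mathcal G)$ is close to a sparse average. Products over index sets are taken in increasing order.

**Step 1: most elements are tame.** For a finitely supported law on $\mathcal G$, put

$$\sigma(v)^2=\omega|v|^2+\mathbb E|gv-v|^2 .$$

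Call $g$ *tame* if $|gv-v|\le K\sigma(v)$ for all $v$. We claim that $g$ is tame with probability at least $7/8$.

Suppose not. For each non-tame $g$, fix a vector $v_g$ with $\sigma(v_g)=1$ and $|gv_g-v_g|>K$. Draw $g_1,\dots,g_m$ independently, conditioned on being non-tame, and put $v_i=v_{g_i}$. For $i\ne j$, independence gives $\mathbb E|g_jv_i-v_i|\le\sqrt8$. So some outcome has

$$\sum_{i\ne j}|g_jv_i-v_i|\le3m^2 .$$

Since $2^m>N$, two different subsets have products in the same cell. Take an index $i$ that lies in exactly one of them. Then $g_i$ is within $\omega$ of a word in the other $g_j^{\pm1}$ that uses each index at most twice. The function $g\mapsto|gv_i-v_i|$ is subadditive and unchanged by inversion. Hence $K<6m^2+\omega|v_i|\le6m^2+1$, a contradiction.

**Step 2: removing atoms.** Let $A=\theta\,\mathbb Eg$ for a law that contains atoms $g_1,\dots,g_\ell$, each of weight $w$, where $\ell\ge8m$. Atoms may coincide. Put

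$$\sigma_R(v)^2=\omega|v|^2+\ell^{-2}\sum_{i,j}|g_iv-g_jv|^2,$$

and define $\sigma_L$ in the same way using transposes. Since $Q_A(v)=(1-\theta^2)|v|^2+\theta^2\operatorname{Var}(gv)$,

$$Q_A\ge\frac{\ell w}{8}\,\sigma_R^2,\qquad Q_{A^\top}\ge\frac{\ell w}{8}\,\sigma_L^2 .\tag{3}$$

Apply Step 1 to the laws of $g_j^\top g_i$ and $g_jg_i^\top$, with $i,j$ independent and uniform. By averaging, there is a $j$ for which at least $3\ell/4$ indices $i$ are *good*, meaning that for all $v,y$,

$$|(g_i-g_j)v|\le K\sigma_R(v),\qquad|(g_i-g_j)^\top y|\le K\sigma_L(y).$$

Put $z_i=g_j^\top g_i$. Among any $2m$ good indices, two different $m$-element subsets $X,X'$ have products $z_X,z_{X'}$ in the same cell, because $\binom{2m}{m}>N$. Telescoping gives

$$z_X-I-\sum_{i\in X}(z_i-I)=\sum_{i\in X}(z_{X\cap[1,i)}-I)(z_i-I).$$

Pair this identity with $g_j^\top y$ on the left and $v$ on the right. By goodness and subadditivity, the result has absolute value at most $\frac12m^2K^2\sigma_L(y)\sigma_R(v)$. Subtract the corresponding identity for $X'$, and use $|X|=|X'|$ and $\|z_X-z_{X'}\|\le\omega$. The matrix $\Delta=\sum_{i\in X}g_i-\sum_{i\in X'}g_i$ then satisfies

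$$|y^\top\Delta v|\le(m^2K^2+1)\,\sigma_L(y)\sigma_R(v).$$

By (3), $|\theta w\Delta|_A=O(m^6/\ell)$.

Mark the indices in $X\triangle X'$, and repeat with unmarked good indices until fewer than $2m$ remain. This marks at least $\ell/2$ indices and produces at most $\ell$ matrices $\Delta_r$, which involve disjoint sets of atoms.

For square matrices $Z_r$ with at most $N$ rows and independent random signs, the matrix Khintchine inequality [19, Theorem 4.1.1] gives

$$\mathbb E\Big\|\sum_r\pm Z_r\Big\|\le\Big(2\log(2N)\sum_r\|Z_r\|^2\Big)^{1/2}.$$

So there are signs with $|\sum_r\pm\theta w\Delta_r|_A=O(m^{6.5}/\sqrt\ell)$. Adding this sum to $A$ deletes half of the marked atoms and doubles the weight of the others.

**Step 3: iteration.** When $\|A\|\le\theta$, we have $|\Delta|_A\le\|\Delta\|/(1-\theta)$. By Lemma 2, a perturbation of operator norm $\omega$ moves such a point by at most $\eta/4$ in $d$.

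First replace the given convex combination by an average of $\lceil N^3\rceil$ samples. The expected squared Frobenius error is at most $N^{-2}\le\omega^2$, so some sample has error at most $\omega$. Call all its atoms *live*.

Let $\ell_0=Cm^{15}/\eta^2$ for a large constant $C$. In each round, apply Step 2 repeatedly to the live atoms not yet marked, until fewer than $\ell_0$ remain. Freeze those that remain. The doubled atoms are the live atoms of the next round.

Within a round, the number of unmarked atoms at least halves with each application. The round therefore moves the point by $O(m^{6.5}/\sqrt{\ell_0})$ in $d$. The number of live atoms at least halves between rounds, so there are $O(m)$ rounds, and the total movement is at most $\eta/2$.

We end with $O(m\ell_0)$ atoms, whose weights come from a fixed set of $O(m)$ values. Round each atom to a fixed representative of its cell. The result is within $\eta$ of the original point, and there are $\exp(O(m^2\ell_0))$ possible results. □

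### C. Proof of Theorem 2

We begin by translating closeness in $d$ into estimates for functions.

**Lemma 3** *Let $u$ be admissible, $d(\nu,\nu')\le\zeta$, and $E=\mathcal E_\nu(u)+\kappa$. Then*

$$\|u\nu-u\nu'\|=O(\zeta\sqrt E),\qquad\mathcal E_{\nu'}(u)=O(E),\qquad\|\nu u-\nu'u\|=O(\zeta).$$

*Proof of Lemma 3.* Let $v$ be the projection of $u$ on $\mathcal P$. Both $\mathcal P$ and its orthogonal complement are invariant, so $\mathcal E_\nu(u)=\mathcal E_\nu(v)+\mathcal E_\nu(u-v)$. The damping factor in $A(\nu)$ is at least $1-\kappa$, so

$$\mathcal E_\nu(v)\le Q_{A(\nu)}(v)\le\mathcal E_\nu(v)+2\kappa .$$

The same holds for $\nu'$. Lemma 2 gives $\|(A(\nu)-A(\nu'))v\|\le2\zeta\sqrt{2E}$ and $Q_{A(\nu')}(v)\le4E$. Since $\|u-v\|\le\kappa\le\zeta\sqrt\kappa$, the first two bounds follow.

Inversion on $G$ conjugates left convolution to the adjoint of right convolution. So left convolution by $\nu-\nu'$ has norm $O(\zeta)$ on $\mathcal P$, which gives the third bound. □

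We also use two stability estimates. For $|\alpha|\le1$,

$$|R_\sigma(u,\alpha)-R_\sigma(u,\alpha')|\le\mathcal E_\sigma(u)\,\|\alpha-\alpha'\|_\infty,\tag{4}$$

$$|R_\sigma(u+z,\alpha)-R_\sigma(u,\alpha)|\le2\|z\|\sqrt{\mathcal E_\sigma(u)}+\|z\|^2 .\tag{5}$$

The first holds because $\Gamma_\sigma\ge0$. For the second, expand the variance of $u+z$, apply Cauchy–Schwarz to the covariance, and use $\mathcal E_\sigma(z)\le\|z\|^2$. Taking $\alpha=1$ shows that (5) also applies to $\mathcal E_\sigma$.

Let $E=\mathcal E_\nu(u)+\kappa|I|$. We show by induction on the level $j$ that Search contains a plan within $2\eta j$ of $\nu$ that loses at most $\chi_jE$ in $R$, for a nondecreasing sequence $\chi_j$ determined below. Since the list is sorted, Thin retains, for every candidate, a plan within $2\eta$ that is at least as good. So we may take $\chi_1=0$.

For a longer interval, write $\nu=\nu_1\nu_2$. By (2), $E=E_1+E_2$, where

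$$E_1=\mathcal E_{\nu_1}(u)+\kappa|I_1|,\qquad E_2=\mathcal E_{\nu_2}(u\nu_1)+\kappa|I_2| .$$

Choose $\lambda\in\mathrm{Net}(I_1)$ and $\rho\in\mathrm{Net}(I_2)$ within $\zeta$ of $\nu_1$ and $\nu_2$. Condition $(*)$ holds for $(\nu_2,\alpha)$. It also holds for $(\nu_1,T_\rho\alpha)$: if $\sigma$ is within $\zeta$ of $\nu_1|_J$, then $\sigma\rho$ is within $\zeta$ of $\nu|_{J\cup I_2}$ by Lemma 2.

Let $\nu_1'$ and $\nu_2'$ be the plans that induction supplies from Search$(I_1,u,T_\rho\alpha)$ and Search$(I_2,u\lambda,\alpha)$. Their concatenation is a candidate, and is within $2\eta(j-1)$ of $\nu$. Two comparisons control its value.

- The functions $T_{\nu_2}\alpha$, $T_\rho\alpha$, and $T_{\nu_2'}\alpha$ differ by at most $\tau$. By Lemma 3 and (4), $R_\sigma(u,\cdot)$ varies by $O(\tau E)$ over them, for $\sigma\in\{\nu_1,\nu_1'\}$.
- The functions $u\lambda$ and $u\nu_1'$ are within $O(\zeta\sqrt E)$ of $u\nu_1$. By Lemma 3 and (5), $R_\sigma(\cdot,\alpha)$ and $\mathcal E_\sigma$ vary by $O(\zeta E)$ over these three, for $\sigma\in\{\nu_2,\nu_2'\}$.

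Using (2) in the first and last lines, and induction in the second,

$$\begin{aligned}
R_{\nu_1'\nu_2'}(u,\alpha)&\ge R_{\nu_1'}(u,T_\rho\alpha)+R_{\nu_2'}(u\lambda,\alpha)-O(\tau+\zeta)E\\
&\ge R_{\nu_1}(u,T_\rho\alpha)+R_{\nu_2}(u\lambda,\alpha)-\chi_{j-1}(1+O(\zeta))E-O(\tau+\zeta)E\\
&\ge R_\nu(u,\alpha)-\chi_{j-1}(1+O(\zeta))E-O(\tau+\zeta)E .
\end{aligned}$$

Thinning adds $2\eta$ to the distance and loses no value. We may therefore take $\chi_j=(1+O(\zeta))\chi_{j-1}+O(\tau+\zeta)$. As $\zeta L\le1$, this gives $\chi_j=O(L(\tau+\zeta))$. □

### D. Proof of Theorem 3

Write $\mathrm{Ent}(b)=\int b\log b$. This lies in $[0,h]$ for every density of the form $q\nu$ or $\nu q$. The inequality $\mathrm{KL}(b\,\|\,b')\ge\|\sqrt b-\sqrt{b'}\|^2$ gives, for $u=\sqrt b$,

$$\mathrm{Ent}(b)-\mathrm{Ent}(b\nu)=\mathbb E_{g\sim\nu}\mathrm{KL}(bg\,\|\,b\nu)\ge\mathbb E_{g\sim\nu}\|ug-\sqrt{b\nu}\|^2\ge1-\|u\nu\|^2 .\tag{6}$$

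The last step holds because the mean minimizes mean squared distance. The same inequality holds for left convolution.

Let $\mu_1,\dots,\mu_H$ be a plan that maximizes the smoothed objective. Put $Y_t=\mu_{t+1}\cdots\mu_Hq$ and $\alpha_t=T_{Y_t}f$. We follow one branch of Algorithm 1. When the branch has built a plan $\pi$ on steps $1,\dots,t$, put

$$b=q\pi,\qquad u=\sqrt b,\qquad\Phi=\langle b,\alpha_t\rangle .$$

Initially $\Phi$ is the smoothed optimum. At $t=H$ it is the smoothed value of $\pi$.

**One round.** Let $t'\ge t$ be the largest time for which $\nu=\mu_{t+1}\cdots\mu_{t'}$ satisfies

$$\mathcal E_\nu(u)\le\delta,\qquad\mathrm{Ent}(Y_{t'})-\mathrm{Ent}(Y_t)\le\delta .\tag{7}$$

If $t'=t$, take $\nu'$ to be empty. Otherwise draw $s$ points from $Y_{t'}$ and round them to $\mathcal N$. Hoeffding's inequality, a union bound over $\mathcal N$, and Lipschitz continuity show that some outcome has $\|\alpha-\alpha_{t'}\|_\infty\le\zeta$. The algorithm enumerates this outcome.

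We verify $(*)$ with $\tau=O(\delta)$. Let $w=\sqrt{Y_{t'}}$, and let $\sigma_0$ be the restriction of $\nu$ to a final subinterval. By (6) and (7),

$$1-\|\sigma_0w\|^2\le1-\|\nu w\|^2\le\delta .$$

If $d(\sigma,\sigma_0)\le\zeta$, Lemma 3 gives $\|\sigma w-\sigma_0w\|=O(\zeta)$. Now $\sigma Y_{t'}$ equals $(\sigma w)^2$ plus a nonnegative function of mass $1-\|\sigma w\|^2=O(\delta)$. Thus $\|\sigma Y_{t'}-(\sigma_0w)^2\|_1=O(\delta)$ for all such $\sigma$. Since $T_\sigma\alpha_{t'}=T_{\sigma Y_{t'}}f$ and $|f|\le1$, condition $(*)$ follows.

Theorem 2 supplies a plan $\nu'$ with $R_{\nu'}(u,\alpha)\ge R_\nu(u,\alpha)-O(L\delta^2)$. By Lemma 3, $\|(u\nu')^2-(u\nu)^2\|_1=O(\zeta)$. Hence (1) gives

$$\langle b\nu',\alpha_{t'}\rangle\ge\langle b\nu,\alpha_{t'}\rangle-O(L\delta^2)=\Phi-O(L\delta^2).$$

If $t'<H$, the branch then appends $\mu=\mu_{t'+1}$, which causes no further loss.

**Number of rounds.** If $t'<H$, one condition in (7) fails at $t'+1$. If the second fails, $\mathrm{Ent}(Y_t)$ increases by more than $\delta$ during the round. If the first fails, then

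$$\mathcal E_{\nu'\mu}(u)\ge\mathcal E_{\nu\mu}(u)-O(\zeta)\ge\delta/2,$$

so $\mathrm{Ent}(b)$ decreases by at least $\delta/2$, by (6). Both quantities are monotone and lie in $[0,h]$. The branch therefore finishes within $3h/\delta+1$ rounds.

Its total loss is $O(Lh\delta)$, which is at most $\varepsilon/4$ for large $C_0$. Removing the smoothing costs another $\varepsilon/2$.

**Running time.** A call to Search makes at most $2M$ recursive calls and handles at most $\max(M^4,S)$ candidates. The recursion depth is at most $L$. Each round of Algorithm 1 multiplies $|\Pi|$ by $O(H|\mathcal N|^sMS)$, and there are $O(h/\delta)$ rounds. All these bounds are quasi-polynomial.

On $O(n)$, Haar integrals of polynomials can be computed by linear algebra: project onto the invariant polynomials and evaluate at $I$. This gives the matrices $A(\nu)$ and the test in Thin exactly. The remaining integrands have quasi-polynomial bounds and Lipschitz constants. So quadrature, with laws stored on a fine net, computes $R$ within $\zeta\kappa$ and the final values within $\varepsilon/8$ in quasi-polynomial time. The first error adds only $O(\zeta)$ to the recurrence for $\chi_j$. The second costs at most $\varepsilon/4$. □

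### E. Proof of Theorem 4

We first extend Theorem 3 to running rewards and rigid motions. Whenever a $\Lambda$-Lipschitz function $\phi$ is extended from a subset, we use $g\mapsto\inf_{g'}(\phi(g')+\Lambda\|g-g'\|)$, clipped to $[-1,1]$. Taking the infimum over a fine net adds an arbitrarily small error.

**Lemma 4** *In the finite and rigid cases, let $|r_t|\le1$, $\gamma_t\ge0$, and $\sum_t\gamma_t\le2$, with $r_t$ being $\Lambda$-Lipschitz in the rigid case. Then $\mathbb E\sum_t\gamma_tr_t(g_1\cdots g_{t-1},a_t)$ can be maximized over plans, within $\varepsilon$, in quasi-polynomial time.*

*Proof of Lemma 4.* In the rigid case, we replace $\mathbb R^n$ by a sphere of large radius $\varrho\ge H$. Map a step with orthogonal part $P$ and translation $v$ to

$$\exp(X(v)/\varrho)\,\mathrm{diag}(P,1)\in O(n+1),\qquad X(v)=\begin{pmatrix}0&v\\-v^\top&0\end{pmatrix}.$$

Conjugation by $\mathrm{diag}(P,1)$ takes $X(v)$ to $X(Pv)$. So if at most $H$ steps compose to $(P,v)$, their images multiply to

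$$\big(I+X(v)/\varrho+O(H^2/\varrho^2)\big)\,\mathrm{diag}(P,1).$$

Taking the top $n$ rows and multiplying the last column by $\varrho$ recovers $(P,v)$ within $O(H^2/\varrho)$. Extend the rewards to all matrices and compose them with this decoding. For $\varrho=\mathrm{poly}(H\Lambda/\varepsilon)$, the error is at most $\varepsilon/8$ and the Lipschitz constant is at most $\varrho\Lambda$. We may thus assume that $G$ is finite or orthogonal.

Next we record the pose at a random time. Use the group $(G\times G)\rtimes\mathbb Z_2$, where $\mathbb Z_2$ swaps the factors, times a cyclic counter. Give the pairs $(t,a)$ distinct integer codes in $[S,2S)$, and let the counter's order exceed $2SH$.

At step $t$, with probability $\gamma_t/(1+\gamma_t)$, multiply by the swap and add the code of $(t,a_t)$ to the counter. Then multiply by $(g_t,\mathrm{id})$. The counter ends in $[S,2S)$ exactly when there was one swap. In that event it identifies $(t,a_t)$, and the first factor holds $g_1\cdots g_{t-1}$. Let $f$ be the corresponding value of $r_t$, and zero elsewhere.

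A unique swap occurs at time $t$ with probability $p_0\gamma_t$, where $p_0=\prod_t(1+\gamma_t)^{-1}\ge e^{-2}$. So $\mathbb Ef$ is $p_0$ times the objective. If $G=O(n')$, the new group embeds in $O(2n'+2)$. Different counter values are $1/\mathrm{poly}(S)$ apart, so $f$ extends with Lipschitz constant $\mathrm{poly}(S\Lambda/\varepsilon)$. Apply Theorem 3 with accuracy $p_0\varepsilon/2$. □

**The recursion.** Let $V(t,j,b)\in[0,1]$ be the optimal remaining reward before step $t$, with $j$ sensing actions left and belief $b$. At the start and after each sensing action, $b$ is a product of a pose law and a map law $p$. Let $\bar V(t,j,x,p)$ be the expectation of $V$ just after a reading is taken at pose $x$, with the map drawn from $p$.

The robot learns nothing between sensing actions. Hence $V(t,j,b)$ is the maximum, over times $t'\ge t$ and plans on $[t,t')$, of

$$\mathbb E\Big[\sum_{t\le i<t'}\gamma_i\bar r_i(g_t\cdots g_{i-1},a_i)+F_{t'}(g_t\cdots g_{t'-1})\Big].\tag{8}$$

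Here $\bar r_i(g,a)=\mathbb E_b\,r_i(xg,e,a)$ and $F_{H+1}=0$. Times $t'\le H$ are allowed only if $j\ge1$, and then

$$F_{t'}(g)=-c_{t'}+\mathbb E_b\,\bar V(t',j-1,xg,p).$$

Because sensing reveals the pose, $F_{t'}$ does not depend on the plan. So (8) has the form of Lemma 4, with $F_{t'}$ as the reward of one extra step.

In the rigid case with $k\ge1$, suppose $\|xy-x'y\|\le\xi$ for all remaining displacements $y$. A robot at $x'$ can follow a policy designed for $x$, reporting each sensed pose $x'y$ to it as $xy$. Couple the motion noise in the two runs. The readings can be made to agree except with probability $k\Lambda\xi$. If they agree, the total rewards differ by at most $\Lambda\xi$. Since payoffs lie in $[-k,1]$, for $j<k$ we get

$$|\bar V(t,j,x,p)-\bar V(t,j,x',p)|\le3k^2\Lambda\xi .\tag{9}$$

Every displacement has operator norm at most $H+1$. Thus $\bar r_i$ and $F_{t'}$ are $\Lambda'$-Lipschitz, where $\Lambda'=3(k+1)^2(H+1)\Lambda$.

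**Estimation.** Let $\varepsilon'=\varepsilon/(C(k+1)^2)$ for a large constant $C$. Take an $(\varepsilon'/\Lambda')$-net of the isometries that translate by at most $H$, or all of $G$ in the finite case. At each net point, estimate every $\bar r_i$ and $F_{t'}$ by a sample average, computing the values $V(t',j-1,\cdot)$ recursively. In the rigid case, extend the estimates by the formula above with constant $\Lambda'$, which adds at most $2\varepsilon'$ to their error. Then solve (8) for each $t'$ by Lemma 4, with accuracy $\varepsilon'$.

The recursion has depth $k$. By Hoeffding's inequality and a union bound over the recursion tree, $\mathrm{poly}(k,D,\log(S\Lambda),1/\varepsilon)$ samples per average suffice for the following: with probability at least $1-\varepsilon'$, every sample average of exact values is within $\varepsilon'$ of its mean.

Averaging and maximizing do not enlarge errors, so each level adds $O(\varepsilon')$. The selected stretch is therefore within $O((k+1)\varepsilon')$ of the maximum in (8), in expectation. An execution has at most $k+1$ stretches, and so loses at most $\varepsilon$. The operation count follows from the depth and branching of the recursion.

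**Pose error.** Run the same policy with $\hat x$ in place of $x$, acting arbitrarily if the readings become impossible under the reported poses. Compare it with a fictitious process in which readings are taken at $\hat x$, and rewards are evaluated at the last reported pose times the displacement since then. Before the first sensing action the two processes agree. The coupling used for (9) shows that their values differ by at most $3k^2\Lambda\xi$.

In the fictitious process, the robot's map posterior is exact. The only departure from Definition 2 is that the pose jumps at each sensing action, by at most $2\xi$ in the sense of (9). Each jump loses at most $6k^2\Lambda\xi$, so the total extra loss is at most $9k^3\Lambda\xi$. Finally, an exact sensor can simulate the inexact one, so the optimum with exact poses is at least the optimum with pose error. □

### F. Proof of Theorem 5

**Part 1.** A free game has question sets $X,Y$ and a payoff $W(x,y,a,b)\in[0,1]$. Its value is the maximum of $\mathbb E\,W(x,y,a(x),b(y))$ over answer functions, for independent uniform questions. Under ETH, approximating this value within a sufficiently small constant takes time $N^{(\log N)^{1-o(1)}}$ on games of size $N$ [1, Corollary 8].

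Give the question–answer pairs distinct codes in a range $[B,2B)$. Take two cyclic groups whose order exceeds $2B(|X|+|Y|)$. There is one step for each $x\in X$, whose controls are the answers $a$. With probability $1/(|X|+1)$, the step adds the code of $(x,a)$ to the first coordinate, and otherwise it does nothing. The steps for $Y$ act in the same way on the second coordinate.

A final step pays $W$ if both coordinates are codes, and zero otherwise. Both are codes exactly when each coordinate has jumped once. This has a known probability $p_0\ge e^{-2}$, and conditionally the two questions are independent and uniform. The optimal value is therefore $p_0$ times the value of the game. The construction has polynomial size.

**Part 2.** Max-Cut on cubic graphs is NP-hard to approximate within some constant factor [3]. Take a cubic graph with vertices $1,\dots,n$ and edges $1,\dots,m$. Give edge $i$ the site $z_i=4m+4i$, in a cyclic group of polynomial order large enough to prevent wrap-around. The robot starts at $0$.

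At step $t\le n$, the control is a bit $a_t$. With probability $1/(n+1)$, one of the three edges $i$ at vertex $t$ is chosen uniformly and the robot jumps. The jump is $z_i+a_t$ if $t$ is the smaller endpoint of $i$, and $z_i+1-a_t$ otherwise. Step $n+1$ moves the robot by $0$ or $-1$, as it chooses. A final step pays $1$ if the robot is on a site.

Sensing is free just before step $n+1$ and costs $1$ at all other times. So it is optimal to fix the bits and then sense for free.

Reward is possible only after exactly one jump. This has a known probability $p_1\ge1/e$, and the edge $i$ is then uniform and is identified by the reading. If the bits cut $i$, both endpoints produce the same position, and the robot succeeds surely. Otherwise the positions $z_i$ and $z_i+1$ are equally likely. The reading distinguishes them half the time, so the best success probability is $3/4$. The optimal value is

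$$p_1\Big(\frac34+\frac{\mathrm{MaxCut}}{4m}\Big).$$

Since $\mathrm{MaxCut}\ge m/2$, approximating this value within a sufficiently small constant is NP-hard. □
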